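# A sharp Hölder threshold for generic well posedness of optimal control problems with delays

Claude

*Autonomous unpublished manuscript*

We study free end point optimal control problems with $d$ constant delays in the state and in the control. The control set is compact, the data are locally Lipschitz and $C^1$ in the state, and the dynamics grow at most linearly. No convexity is assumed. Let $\hat\omega$ be the uniform Diophantine exponent of the delays. If $0<\alpha<1$ and $\alpha\hat\omega<1$, a Baire generic perturbation of the running cost in the little Hölder space of exponent $\alpha$ makes any such problem well posed. On horizons at least four times the largest delay, the bound is sharp in two senses. For almost every vector of $d\ge3$ delays it reads $\alpha<1/(d-1)$, and for larger exponents there is an open set of problems without optimal controls. For problems linear in the state, with perturbations of tracking type, $1/\hat\omega$ is the exact threshold for every noncommensurate vector of delays. The case $\alpha\hat\omega=1$ is left open.

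## Introduction

A minimization problem is *Tikhonov well posed* if it has exactly one minimizer, to which all minimizing sequences converge. Zolezzi 1994 asks in addition that this convergence survive small changes of a parameter. For free end point control problems he derives the property from differentiability of the value function, a lower closure hypothesis and two uniqueness conditions on extremals. He names time delays as a further case for his approach.

Without convexity even existence may fail, and the question becomes whether well posedness is at least typical. It is so under perturbations of the cost that are small in the uniform norm (Zaslavski 2000, 2005), but these may oscillate arbitrarily fast in time. We ask how regular the perturbations can be when the system has delays. The answer depends on the arithmetic of the delays.

Fix $\tau=(\tau_1,\dots,\tau_d)\in(0,\infty)^d$, put $\tau_0=0$, and write
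$$z_\tau(t)=(z(t),z(t-\tau_1),\dots,z(t-\tau_d))$$
for any function $z$. The problem is to minimize
$$J(u)=\int_0^T f(t,y_\tau(t),u_\tau(t))\,dt \tag{1}$$
subject to
$$\dot y(t)=g(t,y_\tau(t),u_\tau(t))\quad\text{a.e. in }[0,T], \tag{2}$$
$$y(t)=x^\star\ \ (t\le0),\qquad u(t)=u^0\ \ (t<0), \tag{3}$$
$$u(t)\in U\quad\text{a.e. in }[0,T]. \tag{4}$$
Here $x^\star\in\mathbb R^N$, the set $U\subset\mathbb R^M$ is compact, and $u^0\in U$.

The *uniform Diophantine exponent* $\hat\omega(\tau)$ is the supremum of the numbers $\gamma>0$ such that
$$0<|k\cdot\tau|\le L^{-\gamma},\qquad |k|\le L \tag{5}$$
has a solution $k\in\mathbb Z^d$ for every sufficiently large real $L$. It is $0$ if there is no such $\gamma$. Integer vectors and vectors of delays carry the maximum norm.

Let $r$ be the rank of the group $G=\mathbb Z\tau_1+\dots+\mathbb Z\tau_d$. The delays are *commensurate* if $r=1$ and *rationally independent* if $r=d$. The pigeonhole principle gives $\hat\omega\ge r-1$, and the Borel–Cantelli lemma gives $\hat\omega=d-1$ for almost every $\tau$.

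Under the regularity assumptions (9) below we prove the following.

* If $0<\alpha<1$ and $\alpha\hat\omega(\tau)<1$, every problem (1)–(4) is well posed after a generic perturbation of $f$ in the little $\alpha$-Hölder space. For problems linear in the state, perturbations $a(t)\cdot u(t)+\lambda|u(t)|^2$ suffice (theorem 2).
* Let $d\ge3$. For almost every $\tau$, and $T\ge2\max\tau_i$, one polynomial problem has no solution after any perturbation that is small in $C^\alpha$, where $1/(d-1)<\alpha<1$ (theorem 5).
* For every $\tau$ and $\alpha<2$ with $\alpha\hat\omega(\tau)>1$, and $T\ge4\max\tau_i$, some problem linear in the state has no solution after any perturbation $a(t)\cdot u(t)+\lambda|u(t)|^2$ with $\|a\|_{C^\alpha}+|\lambda|$ small (theorem 6).

The threshold has a simple explanation. The cost links each time $t$ to the times $t\pm\tau_i$, and for noncommensurate delays the resulting clusters can be infinite. Cutting them into pieces of diameter $L$ costs about $1/L$. For suitable $L$, the times in one piece are at least about $L^{-\hat\omega}$ apart. An $\alpha$-Hölder perturbation acting separately on these times has size about $L^{-\alpha\hat\omega}$. It pays for the cuts when $\alpha\hat\omega<1$.

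Section 1 reduces generic well posedness to a rate of approximation by step controls. Section 2 proves the three theorems. Section 3 discusses earlier work and examples, and shows that the well posedness obtained holds in Zolezzi's sense. The delays themselves may serve as parameters when they are rationally independent.

## 1. Abstract results

Let $X$ be the complete metric space of measurable maps $u:[0,T]\to U$ with the $L^2$ distance. Its convergence is that of $L^1$. The letter $C$ denotes positive constants that may change from line to line.

Let $0<\alpha<1$. On a compact subset $\Omega$ of a Euclidean space, put $\|h\|_\alpha=\|h\|_\infty+[h]_\alpha$, where $[h]_\alpha$ is the Hölder constant. The *little Hölder space* $c^\alpha(\Omega)$ is the closure of the polynomials in this norm. We have
$$[h]_\alpha\le(2\|h\|_\infty)^{1-\alpha}(\operatorname{Lip}h)^\alpha. \tag{6}$$
By extension, mollification and (6), every Lipschitz function belongs to $c^\alpha(\Omega)$.

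The space of *tracking perturbations* is $Q_\alpha=c^\alpha([0,T])^M\times\mathbb R$. An element $h=(a,\lambda)$ acts on $X$ by
$$h(u)=\int_0^T\big(a(t)\cdot u(t)+\lambda|u(t)|^2\big)\,dt. \tag{7}$$

More generally, let $P$ be a Banach space with a bounded linear map into the bounded continuous functions on $X$. We write $h(u)$ for the action of $h\in P$. We assume that there is a bounded linear map $Q_\alpha\to P$ that preserves the action.

A *$\delta$-step control* is constant on each interval $[j\delta,(j+1)\delta)\cap[0,T]$. A functional $J$ on $X$ is *$\alpha$-approximable* if there are $\delta_n\to0$ and $\delta_n$-step controls $w_n$ with
$$J(w_n)-\inf J=o(\delta_n^\alpha).$$

THEOREM 1. *Let $J$ be bounded and continuous on $X$. Suppose that $J+h$ is $\alpha$-approximable for a dense set of $h\in P$. Then the set of $h$ for which $J+h$ is Tikhonov well posed is a dense $G_\delta$ in $P$.*

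PROOF. Put
$$\Theta(h)=\inf_{\eta>0}\operatorname{diam}\{u:(J+h)(u)\le\inf(J+h)+\eta\}.$$
Since $X$ is complete, $J+h$ is Tikhonov well posed exactly when $\Theta(h)=0$. If two functionals differ by at most $\eta/4$, every $\eta/2$-minimizer of one is an $\eta$-minimizer of the other. Hence $\Theta$ is upper semicontinuous. By Baire's theorem it suffices to show that each open set $\{\Theta<\epsilon\}$ is dense.

Let $J+h$ be $\alpha$-approximable, and fix $0<\theta<1$. Write $\delta=\delta_n$, $w=w_n$ and $\kappa=\theta(\theta\delta)^\alpha$. Take $n$ so large that $\delta\le 1$ and
$$(J+h)(w)\le\inf(J+h)+\kappa\theta.$$
Extend $w$ beyond $T$ as a step function with values in $U$, and let $\phi(t)$ be its mean over $[t,t+\theta\delta]$. Then
$$\|\phi-w\|_2^2\le C\theta,\qquad \|\phi\|_\alpha\le C(\theta\delta)^{-\alpha}.$$
Up to an additive constant, $\kappa\|u-\phi\|_2^2$ is the action of $h'=(-2\kappa\phi,\kappa)\in Q_\alpha$, and $\|h'\|\le C\theta$.

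If $u$ is a $\kappa\theta$-minimizer of $J+h+h'$, comparison with $w$ gives $\|u-\phi\|_2^2\le C\theta$. Thus $\Theta(h+h')\le C\sqrt\theta$. Since $\theta$ is arbitrary, density follows. ∎

REMARK. For the converse direction we use the following observation. Suppose that $J>0$ on $X$, that $\inf J=0$, and that for some constant $\kappa$
$$|h(u)-\kappa|\le\tfrac12J(u)\quad\text{for all }u\in X. \tag{8}$$
Then $J+h$ has infimum $\kappa$ and does not attain it.

## 2. Optimal control

The arguments of $f$ and $g$ are written $(t,x,v)$, with $x=(x_0,\dots,x_d)$ and $v=(v_0,\dots,v_d)$. We assume:
$$\begin{aligned}&f,g\text{ are locally Lipschitz on }[0,T]\times\mathbb R^{N(d+1)}\times U^{d+1};\\&f_x,g_x\text{ exist and are continuous};\qquad |g(t,x,v)|\le C(1+|x|).\end{aligned} \tag{9}$$

The growth condition and Gronwall's lemma bound $|y_\tau(t)|$, uniformly over controls, delays and initial states near $x^\star$. Let $Y$ be a closed ball about the origin with radius larger than this bound, and put
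$$\Omega=[0,T]\times Y\times U^{d+1},\qquad P_\alpha=c^\alpha(\Omega).$$
An element $h\in P_\alpha$ acts by $h(u)=\int_0^Th(t,y_\tau,u_\tau)\,dt$. Thus $J+h$ is the cost with integrand $f+h$.

The problem is *linear in the state* if $f_x$ and $g_x$ depend on $t$ only. The dependence on $v$ is then still arbitrary, subject to (9).

### 2.1. Generic well posedness

THEOREM 2. *Assume (9), $0<\alpha<1$ and $\alpha\hat\omega(\tau)<1$.*

*(a) The set of $h\in P_\alpha$ for which $J+h$ is Tikhonov well posed is a dense $G_\delta$.*

*(b) If the problem is linear in the state, the same holds in $Q_\alpha$.*

The proof uses relaxed controls and two lemmas.

Identify $u\in X$ with the measure on $[0,T]\times U^{d+1}$ that is the image of Lebesgue measure under $t\mapsto(t,u_\tau(t))$. Let $\mathcal R(\tau)$ be the weak* closed convex hull of these measures. It is compact, and its elements have the form $\mu=\mu_t(dv)\,dt$. Averaging $g$ and $f$ against $\mu_t$ defines a state $y^\mu$ and a cost $J(\mu)$. For a Lipschitz vector function $F(t,v)$, put
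$$\Phi(F,\mu)(s)=\int_0^s\!\!\int F(t,v)\,\mu_t(dv)\,dt .$$
The map $\mu\mapsto\Phi(F,\mu)$ is continuous into $C([0,T])$.

Let $\mu\in\mathcal R(\tau')$ and $\nu\in\mathcal R(\tau)$, with each state and cost computed for its own delays. All states are equi-Lipschitz. With $F(t,v)=(f,g)(t,y^\mu_{\tau'}(t),v)$, Gronwall's lemma gives
$$\|y^\nu-y^\mu\|_\infty+|J(\nu)-J(\mu)|\le C\big(\|\Phi(F,\nu)-\Phi(F,\mu)\|_\infty+|\tau-\tau'|\big). \tag{10}$$
In particular $J$ attains its minimum on $\mathcal R(\tau)$.

Fix a basis $\beta\in(0,\infty)^r$ of $G$. Write $\tau_i=n_i\cdot\beta$, with $n_i\in\mathbb Z^r$ and $n_0=0$. The first lemma replaces a relaxed control by a random step control. The case $\beta'\ne\beta$ is used only in section 3.

LEMMA 3. *Let $\beta'\in\mathbb R^r$ satisfy $\tau_i':=n_i\cdot\beta'>0$ for $i\ge1$. Let $\mu\in\mathcal R(\tau')$, and let $F$ be Lipschitz. Let $L\ge\max|n_i|$ be an integer and let $0<\delta\le1$. Suppose that $m\in\mathbb Z^r$ satisfies*
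$$\delta m_1\ge\beta_1/2,\qquad k\cdot m\ne0\quad\text{for all }k\in\mathbb Z^r\text{ with }0<|k|\le2L. \tag{11}$$
*Put*
$$\varepsilon=L^{-1}+\delta+|\beta/\delta-m|+L|\beta'-\delta m|.$$
*Then there is a random $\delta$-step control $w$ for which*
$$D(s)=\int_0^sF(t,w_\tau(t))\,dt-\Phi(F,\mu)(s)$$
*satisfies*
$$\sup_s|\mathbb ED(s)|\le C\varepsilon,\qquad \mathbb E\|D\|_\infty^3\le C(\varepsilon^2+\delta L^{r-1}). \tag{12}$$
*The constant depends only on $T$, $\beta$, the $n_i$, and bounds for $|F|$ and $\operatorname{Lip}F$.*

PROOF. We may assume $\varepsilon\le1$. At the price of an error $1/L$ in $\Phi(F,\mu)$, we may also assume that $\mu$ is the average of ordinary controls under a finitely supported law $\pi$. Extend these controls by $u^0$ outside $[0,T]$. Extend $F$ to all real $t$ with the same bounds.

*Construction.* For each $z\in\mathbb Z$ choose, all independently:

* a label $\theta_z$, uniform in $[0,1]$;
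* a shift $\xi_z$, uniform in $[0,\delta)$;
* a control $u^{(z)}$ with law $\pi$.

Let $B=\{0,\dots,L-1\}^r$. For $j\in\mathbb Z$, the integers $j-k\cdot m$ with $k\in B$ are distinct, by (11). Let $z(j)=j-k(j)\cdot m$ be the one with the smallest label. Put
$$t_j=\delta z(j)+\xi_{z(j)}+k(j)\cdot\beta',\qquad W_j=u^{(z(j))}(t_j).$$
Then $t_j=\delta j+\xi_{z(j)}+\sigma_{k(j)}$, where $\sigma_k=k\cdot(\beta'-\delta m)=O(\varepsilon)$. Define $w(t)=W_{\lfloor t/\delta\rfloor}$ on $[0,T]$, and put
$$\overline W_j=(W_{j-n_i\cdot m})_{0\le i\le d}.$$

If $\delta j<-C\varepsilon$, then $t_j<0$ and $W_j=u^0$. So the formula for $w$ agrees with the history (3) outside an interval of length $C\varepsilon$. Also $|\tau_i-\delta n_i\cdot m|\le C\delta\varepsilon$. Hence $w_\tau(t)=\overline W_{\lfloor t/\delta\rfloor}$ outside a subset of $[0,T]$ of measure at most $C\varepsilon$. For every outcome, therefore,
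$$\int_0^sF(t,w_\tau)\,dt=S(s)+O(\varepsilon),\qquad S(s):=\delta\sum_{0\le j<s/\delta}F(\delta j,\overline W_j).$$

*The mean.* Fix $j$ and $i$. By (11), the map $k\mapsto j-k\cdot m$ is injective on $B\cup(B+n_i)$. The smallest label over this union comes from $B\cap(B+n_i)$ with probability
$$\frac{|B\cap(B+n_i)|}{|B\cup(B+n_i)|}\ge1-\frac CL.$$
In that event $z(j-n_i\cdot m)=z(j)$ and $k(j-n_i\cdot m)=k(j)-n_i$. Consequently
$$\overline W_j=u^{(z(j))}_{\tau'}(t_j)$$
with probability at least $1-C/L$.

The variables $k(j)$, $\xi_{z(j)}$ and $u^{(z(j))}$ are independent. The first two are uniform and the third has law $\pi$. Thus
$$\delta\,\mathbb EF(\delta j,\overline W_j)=\frac1{|B|}\sum_{k\in B}\int\pi(du)\int_{\delta j+\sigma_k}^{\delta(j+1)+\sigma_k}F(t,u_{\tau'}(t))\,dt+O(\delta\varepsilon).$$
Summing over $j$ gives $\mathbb ES(s)=\Phi(F,\mu)(s)+O(\varepsilon)$. This is the first estimate.

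*The variance.* The vectors $\overline W_j$ and $\overline W_{j'}$ are independent unless $j-j'=k\cdot m$ for some $|k|\le4L$. The indices in $S(s)$ satisfy $\delta|j-j'|\le T$. Since $\delta m_1\ge\beta_1/2$, each choice of $k_2,\dots,k_r$ leaves at most $C$ values of $k_1$. So each term of $S(s)$ is correlated with at most $CL^{r-1}$ terms, and
$$\mathbb E|D(s)|^2\le C(\varepsilon^2+\delta L^{r-1}).$$
Finally, $D(0)=0$ and $D$ is $C$-Lipschitz, so $\|D\|_\infty^3\le C\int_0^T|D|^2$. ∎

The second lemma chooses the mesh.

LEMMA 4. *Let $\gamma>\hat\omega(\tau)$. For arbitrarily large integers $L$ there are $\delta>0$ and $m\in\mathbb Z^r$ satisfying (11) and*
$$C^{-1}L^{-\gamma}\le\delta\le CL^{-\gamma},\qquad |\beta/\delta-m|\le C/L.$$

PROOF. Each of $\tau$ and $\beta$ is an integer linear image of the other, so $\hat\omega(\beta)=\hat\omega(\tau)$. Hence for arbitrarily large integers $L$,
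$$|k\cdot\beta|\ge\eta:=(3L)^{-\gamma}\quad\text{whenever }0<|k|\le2L.$$
Consider the lattice
$$\Lambda=\{(k\cdot\beta/\eta,\ k_2/L,\dots,k_r/L):k\in\mathbb Z^r\}.$$
Its nonzero vectors have length at least $C^{-1}$. For $|k|\le2L$ this follows from the first coordinate. For $|k|>2L$ it follows because $k\mapsto(k\cdot\beta,k_2,\dots,k_r)$ is a fixed invertible map and $\eta\le L$.

The dual lattice consists of the vectors
$$\big(\eta m_1/\beta_1,\ L(m_2-m_1\beta_2/\beta_1),\dots,L(m_r-m_1\beta_r/\beta_1)\big),\qquad m\in\mathbb Z^r,$$
since the scalar product with the vector indexed by $k$ is $k\cdot m$.

We use the transference theorem of Banaszczyk 1993: the length of a shortest nonzero vector of a lattice in $\mathbb R^r$, times the covering radius of its dual, is at most $r/2$. So there is $R>0$, independent of $L$, such that every point is within distance $R$ of the dual lattice.

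Choose a dual vector within $R$ of $((2r+2)R,0,\dots,0)$, and put $\delta=\beta_1/m_1$. Then
$$(2r+1)R\le\eta/\delta\le(2r+3)R,\qquad |\beta/\delta-m|\le R/L.$$
For $0<|k|\le2L$ we get $|k\cdot m|\ge\eta/\delta-2rR>0$. ∎

PROOF OF THEOREM 2. Polynomial perturbations are dense, and adding one to $f$ preserves (9). In case (b) it also preserves linearity in the state. By theorem 1, it is therefore enough to find arbitrarily small $h$ for which $J+h$ is $\alpha$-approximable.

*Step 1: a multiplier.* Let $\mu$ minimize $J$ on $\mathcal R(\tau)$, and let $y^\star$ be its state. Let $f_i(t)$ and $g_i(t)$ be the $\mu_t$-averages of $f_{x_i}$ and $g_{x_i}$ at $(t,y^\star_\tau(t),\cdot)$, extended by zero for $t>T$. The linear equation
$$\dot q(t)=\sum_{i=0}^d\big(f_i-g_i^{\mathsf T}q\big)(t+\tau_i),\qquad q=0\text{ on }[T,\infty),$$
solved backwards, has a unique Lipschitz solution. Put
$$H(t,v)=f(t,y^\star_\tau(t),v)-q(t)\cdot g(t,y^\star_\tau(t),v),$$
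$$\mathcal H(\nu)=\Phi(H,\nu)(T)-\Phi(H,\mu)(T).$$

Along the segment $\mu+s(\nu-\mu)$, the derivative $z$ of the state at $s=0$ vanishes for $t\le0$ and solves
$$\dot z(t)=\sum_ig_i(t)z(t-\tau_i)+\int g(t,y^\star_\tau,v)\,(\nu_t-\mu_t)(dv).$$
Integrating $\frac{d}{dt}(q\cdot z)$ over $[0,T]$ shows that the derivative of the cost is $\mathcal H(\nu)$. Hence
$$\mathcal H(\nu)\ge0\quad\text{for all }\nu\in\mathcal R(\tau). \tag{13}$$

*Step 2: step controls.* Choose $\gamma$ with $\max(1,\hat\omega)<\gamma<1/\alpha$, and take $L,\delta,m$ from lemma 4. Apply lemma 3 with $\beta'=\beta$ and $F=(H,f,g)$, where $f$ and $g$ are evaluated along $y^\star_\tau$. Then $\varepsilon\le C/L$. Also $\delta L^{r-1}\to0$, because $\gamma>r-1$.

By (13), the random variable $\mathcal H(w)$ is nonnegative. By (12), its mean is at most $C/L$, so $\mathcal H(w)\le2C/L$ with probability at least $1/2$. By (12) and (10), the state of $w$ tends uniformly to $y^\star$ in probability.

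Since $1/L\le C\delta^{1/\gamma}=o(\delta^\alpha)$, we can select $\delta_n$-step controls $w_n$, with $\delta_n\to0$, such that
$$\mathcal H(w_n)=o(\delta_n^\alpha),\qquad \|y^{w_n}-y^\star\|_\infty\to0. \tag{14}$$

If the problem is linear in the state, $J$ is affine on $\mathcal R(\tau)$, and so $J=J(\mu)+\mathcal H$. Then $J$ itself is $\alpha$-approximable. This proves (b).

*Step 3: removing the state from the cost.* The states in (14) may converge too slowly for a direct estimate of $J(w_n)$. We construct a small perturbation after which the cost equals $\mathcal H$ plus a constant on a fixed tube around $y^\star$.

Let $0<\rho<1$ and $0<\Delta\le\rho/4$. The constants $C$ and $C_0$ below do not depend on $\rho$ or $\Delta$. Let $\tilde q(t)$ be the mean of $q$ over $[t,t+\Delta]$. Then
$$\tilde q(T)=0,\qquad|\tilde q-q|\le C\Delta,\qquad|\dot{\tilde q}|\le C,\qquad\operatorname{Lip}\dot{\tilde q}\le C/\Delta.$$
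Define
$$\ell(t,x,v)=H(t,v)+\tilde q(t)\cdot g(t,x,v)+\dot{\tilde q}(t)\cdot(x_0-y^\star(t)).$$
For any $u\in X$ with state $y$, the function $\tilde q\cdot(y-y^\star)$ vanishes at $0$ and at $T$. Therefore
$$\int_0^T\ell(t,y_\tau,u_\tau)\,dt=V_0+\mathcal H(u), \tag{15}$$
where
$$V_0=J(\mu)+\int_0^T(\tilde q-q)\cdot\dot y^\star\,dt=J(\mu)+O(\Delta).$$

Put $\zeta(t,x)=|x-y^\star_\tau(t)|$. For some $C_0\ge1$ we have $|\ell-f|\le C_0(\Delta+\zeta)$ on $\Omega$. Let
$$\varphi=\max\big(0,\min(1,2-\zeta/\Delta)\big),\qquad h=\varphi\,(\ell-f)+2C_0(1-\varphi)\min(\zeta,\rho).$$
On the set $\{\zeta\le2\Delta\}$, the functions $\ell-f$ and $\zeta$ are $O(\Delta)$ and $C$-Lipschitz. The cutoff $\varphi$ vanishes off this set and is $C/\Delta$-Lipschitz. Hence $\operatorname{Lip}h\le C$ and $\|h\|_\infty\le C\rho$. By (6),
$$h\in P_\alpha,\qquad\|h\|_\alpha\le C\rho^{1-\alpha}.$$

We claim that $J+h\ge V_0$ on $X$ when $\Delta$ is a sufficiently small multiple of $\rho^2$. Fix $u$, and evaluate $\zeta$ along its state.

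Suppose first that $\zeta\le\rho$ at all times. Where $\varphi<1$ we have $\zeta\ge\Delta$, and so $2C_0\zeta\ge\ell-f$. Thus $f+h\ge\ell$ along the whole trajectory. The claim follows from (15) and (13).

Otherwise $\zeta$ exceeds $\rho$ at some time. It starts at $0$ and is $C$-Lipschitz, so $\zeta\ge\rho/2$ on an interval of length $\rho/C$. On that interval $h\ge C_0\rho$, and everywhere $h\ge-3C_0\Delta$. Hence
$$(J+h)(u)\ge J(\mu)+\rho^2/C-C\Delta\ge V_0 .$$
This proves the claim.

Now keep $\rho$ and $\Delta$ fixed. For large $n$, (14) gives $\zeta\le\Delta$ along the state of $w_n$, and there $f+h=\ell$. By (15),
$$(J+h)(w_n)=V_0+o(\delta_n^\alpha)\le\inf(J+h)+o(\delta_n^\alpha).$$
So $J+h$ is $\alpha$-approximable. Since $\rho$ is arbitrary, (a) follows. ∎

### 2.2. Stable nonexistence

For the next theorem take $g=0$, $U=\{-1,0,1\}$, $u^0=0$, and
$$f(v)=1-v_0^2+v_1^2(v_1+v_0)^2+\sum_{i=2}^dv_i^2(v_i-v_0)^2. \tag{16}$$
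This cost asks for a control with values $\pm1$ that changes sign after time $\tau_1$ and repeats after each other delay.

THEOREM 5. *Let $d\ge3$. For almost every $\tau\in(0,\infty)^d$ the following holds. If $T\ge2\max\tau_i$ and $1/(d-1)<\alpha<1$, there is $\eta>0$ such that, for the problem (16), $J+h$ has no minimizer whenever $h\in P_\alpha$ and $\|h\|_\alpha<\eta$.*

PROOF. *Step 1: the set of delays.* Put $\vartheta_i=\tau_i/(2\tau_1)$. Let $D_L$ be the discrepancy modulo $1$ of the $L^{d-1}$ points $\sum_{i=2}^dk_i\vartheta_i$, with $0\le k_i<L$. Write $\langle s\rangle$ for the distance from $s$ to $\mathbb Z$. The Erdős–Turán inequality (Kuipers, Niederreiter 1974, ch. 2) gives, for every integer $K\ge1$,
$$D_L\le\frac CK+C\sum_{l=1}^K\frac1l\prod_{i=2}^d\min\Big(1,\frac1{L\langle l\vartheta_i\rangle}\Big).$$
The same bound holds for every translate of these points.

For $0<\epsilon<1$, the series $\sum_ll^{-1-\epsilon}\prod_{i\ge2}\langle l\vartheta_i\rangle^{\epsilon-1}$ is integrable over the unit cube, hence finite almost everywhere. Use $\min(1,s)\le s^{1-\epsilon}$ and take $K=L^{d-1}$. For almost every $\tau$ we obtain
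$$D_L\le C_\epsilon L^{-(d-1)(1-2\epsilon)}\quad\text{for all }\epsilon>0. \tag{17}$$
Fix a rationally independent $\tau$ with this property.

*Step 2: the structure of a control.* Put
$$\sigma(t)=(1,-\mathbf 1_{t\ge\tau_1},\mathbf 1_{t\ge\tau_2},\dots,\mathbf 1_{t\ge\tau_d}).$$
Given $u$, call $t\in[0,T]$ *good* if $u(t)\ne0$ and $u_\tau(t)=u(t)\sigma(t)$.

The function $f$ takes nonnegative integer values on $U^{d+1}$. If $t$ is not good, the integrand of $J$ is at least $1$ at $t$ or at one of the times $t-\tau_i\ge0$. So the times that are not good have measure at most $(d+1)J(u)$.

Let $w$ equal $u$ on $[0,\tau_1)$ and satisfy $w(t+\tau_1)=-w(t)$ on $\mathbb R$. It has mean zero on the circle $\mathbb T=\mathbb R/2\tau_1\mathbb Z$. Stepping forward by $\tau_1$ shows that $u=w$ on $[0,T]$ outside a set of measure at most $CJ(u)$.

For $i\ge2$, it follows that $w(t)=w(t-\tau_i)$ on $[\tau_i,\tau_i+\tau_1]\subset[0,T]$, outside a set of measure at most $CJ(u)$. Let $S_i$ denote translation by $\tau_i$. By antiperiodicity,
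$$\|u-w\|_{L^1(0,T)}+\sum_{i=2}^d\|w-S_iw\|_{L^1(\mathbb T)}\le CJ(u). \tag{18}$$

*Step 3: the main inequality.* Let $b:[0,T]\to[-1,1]$ have at most $d+1$ break points, with $[b]_\alpha\le1$ on each interval between them. We claim that
$$\Big|\int_0^Tb\,u\,dt\Big|\le CJ(u)\quad\text{for all }u\in X. \tag{19}$$

Extend $b$ by zero, sum its translates by multiples of $2\tau_1$, and subtract the mean. The resulting function $b^0$ on $\mathbb T$ satisfies $\int_0^Tbw=\int_{\mathbb T}b^0w$. It is bounded by $C$, has at most $C$ break points, and has Hölder constant at most $C$ between them. Put
$$A_L=\prod_{i=2}^d\frac{1+S_i+\dots+S_i^{L-1}}L,\qquad B_L=\prod_{i=2}^d\frac{1+S_i^L}2 .$$
Then $A_1$ is the identity and $A_{2L}=B_LA_L$.

If $n$ points of $[0,1)$ have discrepancy $D$, the $j$-th of them in increasing order is within $D$ of every point of $[(j-1)/n,j/n]$. Compare the values of $b^0$ at such pairs of points, discarding a $D$-neighbourhood of the break points. This gives $\|A_Lb^0\|_\infty\le CD_L^\alpha$.

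By (18), $\|w-B_L^*w\|_1\le CLJ(u)$. Telescoping over $L=1,2,4,\dots$ yields
$$\Big|\int_{\mathbb T}b^0w\Big|=\Big|\sum_L\int_{\mathbb T}(A_Lb^0)(w-B_L^*w)\Big|\le CJ(u)\sum_LL\,D_L^\alpha .$$
The last series converges by (17), because $\alpha(d-1)>1$. Together with (18), this proves (19).

*Step 4: conclusion.* If $J(u)=0$, then (19) forces $u=0$, whereas $J(0)=T$. Thus $J>0$ on $X$.

By Kronecker's theorem there are $\xi_n\to\infty$ with $\xi_n\tau_1\to\pi$ and $\xi_n\tau_i\to0$ modulo $2\pi$ for $i\ge2$. The controls $\operatorname{sign}\sin(\xi_nt)$ show that $\inf J=0$.

Given $h\in P_\alpha$, omit its constant state argument and put
$$h_\pm(t)=\tfrac12\big[h(t,\sigma(t))\pm h(t,-\sigma(t))\big].$$
At good times, $h(t,u_\tau(t))=h_+(t)+h_-(t)u(t)$. Step 2 and (19), applied to a multiple of $h_-$, give
$$\Big|h(u)-\int_0^Th_+\,dt\Big|\le C\|h\|_\alpha J(u). \tag{20}$$
For small $\|h\|_\alpha$ this is (8). ∎

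For tracking perturbations there are no exceptional delays. In the next statement, $\|a\|_\alpha$ is the Lipschitz norm if $\alpha=1$ and the $C^{1,\alpha-1}$ norm if $1<\alpha<2$.

THEOREM 6. *Let $\tau\in(0,\infty)^d$ and $0<\alpha<2$ satisfy $\alpha\hat\omega(\tau)>1$, and let $T\ge4\max\tau_i$. There are a number $\eta>0$ and a problem with $g=0$, $U$ a closed disc, and a Lipschitz cost $f(t,v)$, with the following property. For every $h$ of the form (7) with $\|a\|_\alpha+|\lambda|<\eta$, the functional $J+h$ has no minimizer.*

PROOF. *Step 1: the problem.* Choose $\gamma$ and $\sigma>1$ with
$$1/\alpha<\gamma<\hat\omega(\tau),\qquad \sigma^2<\alpha\gamma.$$
Put $L_j=L_0^{\sigma^j}$, with $L_0$ large. By (5), for $j\ge1$ there are $s_j=k_j\cdot\tau$ with $|k_j|\le L_j$ and $0<|s_j|\le L_j^{-\gamma}$.

Let $\chi$ be a random character of $G\cong\mathbb Z^r$, with Haar distribution. Each $\chi(s_j)$ is uniform on the unit circle. So the event $|\chi(s_j)-1|<2^{-j}$ has probability at most $2^{-j-1}$, and we can fix $\chi$ with
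$$|\chi(s_j)-1|\ge2^{-j}\quad\text{for all }j\ge1. \tag{21}$$

Let $\psi:\mathbb R\to[0,1]$ be smooth, zero outside $[0,T]$, and equal to $1$ on $[\tau_1,T-\tau_1]$. Let $U$ be the closed unit disc of $\mathbb C$, let $u^0=0$, and put
$$f(t,v)=\big||v_0|-\psi(t)\big|+\sum_{i=1}^d\big|\psi(t)v_i-\chi(\tau_i)\psi(t-\tau_i)v_0\big|.$$
Kronecker's theorem, applied to $\beta$, gives real numbers $\xi_n$ with $e^{-\mathrm i\xi_n\tau_i}\to\chi(\tau_i)$ for all $i$. The controls $\psi(t)e^{\mathrm i\xi_nt}$ show that $\inf J=0$.

*Step 2: the structure of a control.* Given $u$, let $w$ equal $u$ on $[\tau_1,2\tau_1)$ and satisfy $w(t-\tau_1)=\chi(\tau_1)w(t)$ on $\mathbb R$. Use the term $i=1$ of the cost, first within $[\tau_1,T-\tau_1]$ and then once at each end. This gives
$$\|u-\psi w\|_{L^1(0,T)}\le CJ(u). \tag{22}$$

For $s\in G$, the function $|w(t-s)-\chi(s)w(t)|$ has period $\tau_1$. Let $E(s)$ be its integral over a period. Then $E$ is even and subadditive.

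On $[\tau_1+\tau_i,2\tau_1+\tau_i]$ we have $\psi(t)=\psi(t-\tau_i)=1$. So the $i$-th term of the cost and (22) give $E(\tau_i)\le CJ(u)$. Consequently
$$E(s_j)\le CL_jJ(u). \tag{23}$$

*Step 3: the main inequality.* Let $b_1:\mathbb R\to\mathbb C$ vanish outside $[0,T]$, with $\|b_1\|_\alpha\le1$. Define
$$b_{j+1}(t)=\frac{b_j(t+s_j)-b_j(t)}{\chi(s_j)-1}.$$
All these functions are supported in one bounded interval, because $\sum|s_j|<\infty$. A change of variable gives
$$\int(b_{j+1}-b_j)w=\frac1{\chi(s_j)-1}\int b_j(t)\big(w(t-s_j)-\chi(s_j)w(t)\big)\,dt .$$
By (21) and (23), the modulus of this quantity is at most $C2^jL_j\|b_j\|_\infty J(u)$.

From (21) we also get $\|b_j\|_\alpha\le2^{j^2}$. For $0<\alpha<2$, a second difference of a function $b$, with both steps at most $s$ in modulus, is bounded by $2\|b\|_\alpha s^\alpha$. Hence
$$\|b_{j+2}\|_\infty\le2^{j^2+2j+2}L_j^{-\alpha\gamma}.$$
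Now $L_{j+2}=L_j^{\sigma^2}$ with $\sigma^2<\alpha\gamma$, and $\log L_j$ grows exponentially. Therefore $\sum_j2^jL_j\|b_j\|_\infty\le C$ and $\int b_jw\to0$. Telescoping gives $|\int b_1w|\le CJ(u)$.

Take $b_1$ proportional to $\psi\bar a$, and use (22). We obtain
$$\Big|\int_0^Ta\cdot u\,dt\Big|\le C\|a\|_\alpha J(u). \tag{24}$$

*Step 4: conclusion.* If $J(u)=0$, then (24) forces $u=0$, whereas $J(0)=\int\psi>0$. So $J>0$ on $X$. Moreover,
$$\Big|\int_0^T(|u|^2-\psi^2)\,dt\Big|\le2J(u).$$
With (24), this gives (8) for small $h$, with $\kappa=\lambda\int\psi^2$. ∎

## 3. Remarks and examples

### 3.1. Relation to earlier work

The closest results known to us are the generic well posedness theorems of Ioffe, Zaslavski 2000 and Zaslavski 2000, 2005. They concern systems without delays, and their topologies do not control a modulus of continuity in time. The Baire argument in theorem 1 is the standard one of those papers and of Deville, Godefroy, Zizler 1993. The new points here are density in Hölder norms, the exponent at which it stops, and the dependence of that exponent on the delays.

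Warga, Zhu 1992 characterized the limits of ordinary delayed controls, proving a conjecture of Rosenblueth, Vinter 1991. Theorem 2 needs a quantitative approximation, which lemmas 3 and 4 supply. Simultaneous rational approximation of the delays also appears in the proof of the maximum principle by Boccia, Vinter 2016. Dependence on the delays is studied by Clarke, Wolenski 1991 for the value, and by Bonalli, Hérissé, Trélat 2019 for extremals.

Several devices come from other subjects.

* The smallest-label rule in lemma 3 is a known way of producing random partitions; see Calinescu, Karloff, Rabani 2005.
* Estimates like (17) go back to Schmidt 1964.
* The passage from discrepancy to (19) is a dual form of the bounded flow construction of Marks, Unger 2017, lemma 4.2, which builds on Laczkovich 1992.
* The choice (21) follows an idea used to relate uniform and inhomogeneous exponents; see Bugeaud, Laurent 2005.
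* The comparison of a boundary cost with a bulk gain, described in the introduction, resembles the argument of Imry, Ma 1975.

We do not decide the case $\alpha\hat\omega=1$. For the full space $P_\alpha$, sharpness is proved only for almost every $\tau$ with $d\ge3$. Terminal constraints are not treated.

### 3.2. Other embeddings

Let a cost $I(u,p)$ depend on a parameter, and put $V(p)=\inf_uI(u,p)$. The problem at $p^\star$ is well posed in the sense of Zolezzi 1994 if it has a unique minimizer $u^\star$ and
$$p_n\to p^\star,\quad I(u_n,p_n)-V(p_n)\to0\qquad\Longrightarrow\qquad u_n\to u^\star .$$
The generic problems of theorem 2 have this property, by the next proposition.

PROPOSITION 7. *Let $g$ satisfy (9), let $f$ be continuous on $\Omega$, and let the problem be Tikhonov well posed. Then it is well posed with respect to the initial state and to perturbations of $f$ in $C(\Omega)$. If the delays are rationally independent, it is well posed with respect to these parameters and the delays jointly.*

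PROOF. Small changes of the initial state and of $f$ change the cost little, uniformly over controls and delays. This proves the first assertion, and reduces the second to changes of the delays alone. Let $I(u,\tau')$ and $V(\tau')$ be the corresponding cost and value.

We first show that $V$ is continuous at $\tau$ for every continuous $f$. By uniform approximation we may assume that $f$ is a polynomial. Upper semicontinuity follows from the continuity of translations in $L^1$.

For lower semicontinuity take $\beta=\tau$ and $\beta'=\tau'$, and fix $L$. Dirichlet's theorem gives $\delta\to0$ and $m\in\mathbb Z^d$ with $|\tau/\delta-m|\to0$. By rational independence, (11) holds for small $\delta$. Apply lemma 3 and (10) to an arbitrary control for the delays $\tau'$, and let $\delta\to0$. The constants do not depend on that control, so
$$V(\tau)\le V(\tau')+C\big(L^{-1}+L|\tau'-\tau|\big)^{2/3}+C|\tau'-\tau|.$$
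Let $\tau'\to\tau$ and then $L\to\infty$. This proves continuity.

Now let $u^\star$ be the minimizer, and fix $\epsilon>0$. Choose a continuous $\phi$ with $\|\phi-u^\star\|_1\le\epsilon$. Let $V_\kappa$ be the value function for the integrand $f-\kappa|v_0-\phi(t)|$.

By Tikhonov well posedness, $I(u,\tau)-V(\tau)$ is bounded away from zero on $\{\|u-u^\star\|_1\ge\epsilon\}$. So for small $\kappa>0$ we have $V_\kappa(\tau)\ge V(\tau)-2\kappa\epsilon$.

If $\tau^n\to\tau$ and $I(u_n,\tau^n)-V(\tau^n)\to0$, then
$$\kappa\|u_n-\phi\|_1\le I(u_n,\tau^n)-V_\kappa(\tau^n)\longrightarrow V(\tau)-V_\kappa(\tau)\le2\kappa\epsilon.$$
Hence $\limsup\|u_n-u^\star\|_1\le3\epsilon$. ∎

### 3.3. Examples

(a) Consider problems linear in the state, with tracking perturbations and $T\ge4\max\tau_i$. For commensurate delays an optimal control always exists, in line with Neustadt 1963. Indeed, the cost is a constant plus $\int_0^TH(t,u_\tau)\,dt$. One minimizes separately on each finite set $(t+G)\cap[0,T]$ and applies a measurable selection theorem.

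For noncommensurate delays, theorems 2 and 6 give the threshold $1/\hat\omega(\tau)$.

* For two delays with irrational ratio, $\hat\omega=1$, and the threshold is $1$.
* For $\tau=(1,2^{1/3},4^{1/3})$, taking algebraic norms gives $|k\cdot\tau|\ge C^{-1}|k|^{-2}$ for $k\ne0$. The threshold is $1/2$.
* There are triples with $\hat\omega=\infty$. For these, generic existence fails in every Hölder class.

The facts about $\hat\omega$ in the first and third cases are due to Khintchine; see Bugeaud, Laurent 2005.

(b) The nonexistence in theorem 5 persists for nontrivial dynamics. Keep $\tau$, $T$ and the cost (16), and let $g$ be any function satisfying (9). Define $g_\pm(t,x)$ in the same way as $h_\pm$. Let $z$ solve $\dot z=g_+(t,z_\tau)$ with history $x^\star$.

Apply (19) to multiples of the components of $\mathbf 1_{[0,s]}(t)\,g_-(t,z_\tau(t))$, and use the bound on the times that are not good. This gives
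$$\sup_s\Big|\int_0^s\big(g(t,z_\tau,u_\tau)-\dot z\big)\,dt\Big|\le CJ(u).$$
By Gronwall's lemma, $\|y^u-z\|_\infty\le CJ(u)$. Now apply (20) to the integrand $h(t,z_\tau(t),v)$. It follows that (8) holds whenever $h$ has small Lipschitz norm. So no optimal control exists for any such $h$, whatever the dynamics.

(c) In theorem 5 the value function near $h=0$ is $V(h)=\int_0^Th_+\,dt$. In theorem 6 it is $\lambda\int\psi^2$. Both are continuous and linear in $h$, although none of these problems has a solution. The hypothesis that fails in the differentiability criterion of Zolezzi 1994, theorem 1, is the compactness of asymptotically minimizing sequences. For the problems of theorems 5 and 6, this compactness holds generically below the threshold and fails on an open set above it.
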